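\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Midpoint Characterization for One-Dimensional Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A facility is to be placed on a closed interval, and each of $n$ agents, whose location is private, wants to maximize his distance from it. Feigenbaum and Sethuraman showed that a deterministic mechanism for this problem is strategyproof exactly when it is a midpoint mechanism, that is, a monotone vote between at most two sites. We give a short, self-contained proof of this theorem, without assuming anonymity, unanimity or a finite range. The main observation is that a third site would let us reach one profile along two routes, with the facility held at the rightmost site along the first and at the leftmost site along the second.

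We also consider the two mechanisms that the same authors designed for the hybrid model, in which some agents want the facility nearby. We derive each of their guarantees for the sum of utilities, $3$ (deterministic) and $\frac{23}{13}$ (randomized), by adding up one inequality over the agents.
\end{abstract}

\section{Introduction}

A town that must build a landfill along a road may ask its residents which spots they want it kept away from. If the answers determine the site, a resident may do better by answering falsely. The town would like a rule under which this never happens. Such rules turn out to be very rigid: although the whole road is available, the town must name at most two sites in advance and hold a vote between them.

In formal terms, $n$ agents report locations in a closed interval, a mechanism chooses a point of the interval, and an agent's utility is the distance from that point to his true location. This is the {\em obnoxious facility} model, studied by Cheng, Yu and Zhang \cite{CYZ} in the framework of Procaccia and Tennenholtz \cite{PT}. The central structural theorem of Feigenbaum and Sethuraman \cite{FS} identifies its deterministic strategyproof mechanisms as the {\em midpoint mechanisms}. The difficult part is that the range has at most two points, and in \cite{FS} this takes three stages. A Reflection Theorem, proved by a nested case analysis of infima and limit points, describes how the outcome depends on one agent's report. It is then used to show that the range is finite. Finally, a theorem of Ibara and Nagamochi \cite{IN} is quoted to pass from a finite range to a range of size at most two. We replace all three stages, including the quoted theorem, by one direct argument.

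The bound on the range has several relatives. Han and Du \cite{HD} obtained a similar characterization independently of \cite{FS}. Barber\`a, Berga and Moreno \cite{BBM} and Manjunath \cite{M} bound the range by two when all single-dipped preferences are admissible; see \cite{AGV} for an extension to mixed populations. The statement for that larger domain does not directly give ours, since subdomains can admit larger ranges \cite{BBM}. For arbitrary subdomains, Peremans and Storcken \cite{PS} bound the range by $2^n$. Recent papers such as \cite{BBK,CLW} use the bound of two as a quoted result.

Some of our ingredients are known. Sending the agents to the endpoints without moving the facility is the finiteness argument of \cite{FS}, and is close in spirit to the bound of \cite{PS}; we observe that it does not need the Reflection Theorem. Monotonicity in the endpoint reports (compare \cite[Lemma 2.9]{BBK}), changing reports one at a time, and splitting the agents into two blocs are standard devices in this literature. Our contribution is the two-route argument in Step 2 of Theorem \ref{thm:range}. With it, the proof needs no limits, no finiteness of the range, no group strategyproofness and no impossibility theorem.\footnote{Our detailed comparison of proofs is with \cite{FS}. For \cite{AGV,BBM,HD,IN,M,PS} we rely on the stated results, and have not compared the proofs line by line.}

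The paper contains the following proofs, all of results from \cite{FS}:
\begin{itemize}
\item In the obnoxious facility model, a deterministic mechanism is strategyproof iff it is a midpoint mechanism (Section 3). This is our main proof. For completeness, we also recall how the deterministic lower bounds follow from it (Section 4).
\item In the hybrid model, the deterministic and randomized mechanisms of \cite{FS} are strategyproof, and are respectively $3$- and $\frac{23}{13}$-approximate for the sum of utilities (Section 5). The original proofs maximize a ratio over all profiles; ours examine a single agent.
\end{itemize}

\section{Model}

The agents form the set $N=\{1,\ldots,n\}$, and the interval is normalized to $I=[0,2]$. Agent $i$ has a location $x_i \in I$ and a type. His benefit from a facility at $y$ is $B_i(y)=|x_i-y|$ if he is of type $1$, and $B_i(y)=2-|x_i-y|$ if he is of type $2$. In the {\em hybrid model}, each agent reports a type and a location. In the {\em obnoxious facility model}, everyone is of type $1$ and reports only a location.

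A {\em deterministic} mechanism maps the reports to a point of $I$. A {\em randomized} mechanism maps them to a distribution over $I$, and benefits are then taken in expectation. A mechanism is {\em strategyproof} if, whatever the others report, no agent can increase his benefit by a false report. The {\em maxisum} objective is $\sum_i B_i(y)$, and the {\em egalitarian} objective is $\min_i B_i(y)$. A mechanism is {\em $c$-approximate} for an objective if it always attains at least $\frac1c$ of the optimal value.

We write ${\bf x}=(x_1,\ldots,x_n)$ for a location profile, and $(a,{\bf x}_{-i})$ for the result of replacing $x_i$ by $a$. In the obnoxious facility model, then, a deterministic mechanism $f:I^n \to I$ is strategyproof iff
\[
|x_i-f({\bf x})| \;\geq\; |x_i-f(a,{\bf x}_{-i})| \qquad \text{for all } {\bf x} \in I^n,\ i \in N,\ a \in I .
\]
In \cite{FS} a mechanism consists of one function for each $n$. All the properties we discuss are imposed on each $n$ separately, so we fix an arbitrary $n$.

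\section{Characterization of Deterministic Mechanisms in the Obnoxious Model}

Throughout this section all agents are of type $1$. We first bound the range, and then deduce the full characterization.

\begin{theorem}\label{thm:range}
In the obnoxious facility model, a deterministic strategyproof mechanism $f:I^n \to I$ takes at most two values.
\end{theorem}

\begin{proof}
An agent at $0$ wants the facility as far right as possible, and an agent at $2$ wants it as far left as possible. So strategyproofness gives
\begin{equation}\label{eq:ends}
f(2,{\bf x}_{-i}) \;\leq\; f({\bf x}) \;\leq\; f(0,{\bf x}_{-i}) \qquad \text{for all } {\bf x} \text{ and } i.
\end{equation}
Applying this to each agent in turn, we see that all values of $f$ lie in $[\alpha,\beta]$, where $\alpha=f(2,\ldots,2)$ and $\beta=f(0,\ldots,0)$. Suppose that some value $\gamma=f({\bf x})$ satisfies $\alpha<\gamma<\beta$. Let $S=\{i:x_i \leq \gamma\}$, and let $F(u,v)$ be the outcome when the agents in $S$ are at $u$ and the others are at $v$.

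\medskip
\noindent{\em Step 1: $F(0,2)=\gamma$.} Starting from ${\bf x}$, move the agents one at a time, those in $S$ to $0$ and the others to $2$. If the facility is at $\gamma$, the move of an agent $i \in S$ cannot shift it left, by \eqref{eq:ends}. Nor can the move shift it right, since $x_i \leq \gamma$ and he would then gain by misreporting $0$. The case $i \notin S$ is symmetric, so the facility stays at $\gamma$.

By \eqref{eq:ends}, it follows that the facility is in $[\gamma,\beta]$ whenever all of $S$ is at $0$, and in $[\alpha,\gamma]$ whenever all of $N \setminus S$ is at $2$.

\medskip
\noindent{\em Step 2: two routes to one profile.} Choose $s$ and $t$ with
\[
\frac{\alpha+\gamma}{2} \;<\; s \;<\; \frac{\alpha+\beta}{2} \;<\; t \;<\; \frac{\gamma+\beta}{2}.
\]
Start with everyone at $0$, so that the facility is at $\beta$. One at a time, move the agents of $N \setminus S$ to $t$, and then the agents of $S$ to $s$. During the first phase the facility is confined to $[\gamma,\beta]$, whose unique farthest point from $t$ is $\beta$. During the second it is confined to $[\alpha,\beta]$, whose unique farthest point from $s$ is $\beta$. Hence the first agent to dislodge the facility from $\beta$ would, at his new location, gain by reporting his old one. So the facility never moves, and $F(s,t)=\beta$.

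Now start with everyone at $2$, so that the facility is at $\alpha$. Move the agents of $S$ to $s$, and then the agents of $N \setminus S$ to $t$. The point $\alpha$ is the unique farthest point from $s$ in $[\alpha,\gamma]$, and from $t$ in $[\alpha,\beta]$. The same reasoning gives $F(s,t)=\alpha$, a contradiction.
\end{proof}

It remains to describe how the choice between two sites is made.

\begin{definition}[\cite{FS}]
A deterministic mechanism $f:I^n \to I$ is a {\em midpoint mechanism} if it is constant, or if its range consists of two points $\alpha<\beta$ and the following holds for $m=\frac{\alpha+\beta}{2}$: whenever $f({\bf x})=\beta$ and $f({\bf y})=\alpha$, some agent $i$ satisfies
\begin{equation}\label{eq:cross}
x_i \leq m \leq y_i \quad \text{and} \quad x_i \neq y_i .
\end{equation}
\end{definition}

Condition \eqref{eq:cross} merges the three alternatives (D-1)--(D-3) of \cite{FS}, which are $x_i<m=y_i$, $x_i<m<y_i$ and $x_i=m<y_i$.

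\begin{theorem}[Midpoint Characterization]\label{thm:main}
In the obnoxious facility model, the deterministic strategyproof mechanisms are exactly the midpoint mechanisms.
\end{theorem}

\begin{proof}
Constant mechanisms belong to both classes. By Theorem \ref{thm:range}, mechanisms with more than two values belong to neither. So let $f$ have exactly two values $\alpha<\beta$, with midpoint $m$. An agent at $u$ weakly prefers $\beta$ iff $u \leq m$, and weakly prefers $\alpha$ iff $u \geq m$. Therefore $f$ is strategyproof iff
\begin{itemize}
\item[$(*)$] $x_i \leq m \leq y_i$ whenever ${\bf x}$ and ${\bf y}$ differ only in coordinate $i$, $f({\bf x})=\beta$ and $f({\bf y})=\alpha$.
\end{itemize}
A midpoint mechanism satisfies $(*)$, because for such a pair only agent $i$ can satisfy \eqref{eq:cross}. Conversely, assume $(*)$, and take any profiles with $f({\bf x})=\beta$ and $f({\bf y})=\alpha$. Change ${\bf x}$ into ${\bf y}$ one coordinate at a time. At some step the outcome switches from $\beta$ to $\alpha$. The agent $i$ of that step has $x_i \neq y_i$, and by $(*)$ he satisfies \eqref{eq:cross}.
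\end{proof}

This completes the proof of the characterization.

\section{Consequences for Deterministic Lower Bounds}

We recall the deduction in \cite{FS} of two lower bounds, which now rest on Section 3 alone. They apply to the hybrid model too, as a hybrid mechanism can be restricted to reports of type $1$.

\begin{corollary}\label{cor:lower}
In the obnoxious facility model with $n=2$, a deterministic strategyproof mechanism cannot be $c$-approximate for the maxisum objective with $c<3$, or for the egalitarian objective with any finite $c$.
\end{corollary}

\begin{proof}
Let the range of $f$ be $\{\alpha,\beta\}$, with $\alpha \leq \beta$. On the profile $(\alpha,\beta)$ both optima are positive. The mechanism's egalitarian value there is $0$, and so is its maxisum value if $\alpha=\beta$. If $\alpha<\beta$, we may assume by symmetry that $f(\alpha,\beta)=\beta$. Theorem \ref{thm:main} gives $f(u,\beta)=\beta$ for $\alpha \leq u<m$. On this profile the mechanism's total benefit is $\beta-u$, whereas the site $\alpha$ yields $(u-\alpha)+(\beta-\alpha)$. The ratio tends to $3$ as $u$ tends to $m$.
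\end{proof}

\section{Deterministic and Randomized Guarantees in the Hybrid Model}

We now allow both types. For either type, $B_i$ is nonnegative and $1$-Lipschitz, and $B_i(0)+B_i(2)=2$. Give agent $i$ the {\em vote} $\sigma_i=1$ if $B_i(2) \geq B_i(0)$ according to his report, and $\sigma_i=-1$ otherwise. The {\em winning endpoint} is $2$ if $\sum_i \sigma_i \geq 0$, and $0$ otherwise.

In bounding approximation ratios, we use only that each agent votes for an endpoint he weakly prefers, and that the winner has at least half of the votes. These facts survive reflecting $I$ and negating the votes. We may therefore assume in those arguments that the winner is $2$ and $\sum_i \sigma_i \geq 0$. The method is to give each agent an inequality with a correction term proportional to his vote. A related local argument, which pairs agents on opposite sides of the center, is used for the obnoxious model in \cite{CLW}.

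\begin{theorem}\label{thm:det}
In the hybrid model, placing the facility at the winning endpoint is strategyproof and $3$-approximate for the maxisum objective.
\end{theorem}

\begin{proof}
A false report can only transfer an agent's vote away from an endpoint he weakly prefers, so it cannot help him. For the ratio, we claim that for all $a \in I$ and $i \in N$,
\[
B_i(a)+(2-a)\sigma_i \;\leq\; 3B_i(2).
\]
If $\sigma_i=-1$, the Lipschitz property bounds the left side by $B_i(2)$. If $\sigma_i=1$, it bounds the left side by $B_i(0)+2$, and we have $B_i(0) \leq 1 \leq B_i(2)$. Summing the claim over $i$ gives $\sum_i B_i(a) \leq 3\sum_i B_i(2)$.
\end{proof}

By Corollary \ref{cor:lower}, no deterministic strategyproof mechanism guarantees a smaller constant for all $n$. The randomized mechanism of \cite{FS} yields to the same method.

\begin{theorem}
In the hybrid model, place the facility at the winning endpoint with probability $\frac{12}{23}$, at the other endpoint with probability $\frac{8}{23}$, and at $1$ with probability $\frac{3}{23}$. This mechanism is strategyproof and $\frac{23}{13}$-approximate for the maxisum objective.
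\end{theorem}

\begin{proof}
A change of winner only moves probability $\frac{4}{23}$ from the old winner to the new one, so strategyproofness follows as in Theorem \ref{thm:det}. Fix $a \in I$, let $\lambda=7\max\{1-a,0\}$, and set
\[
\Delta_i \;=\; 8B_i(0)+3B_i(1)+12B_i(2)-13B_i(a)-\lambda\sigma_i .
\]
We claim that $0 \leq \Delta_i \leq 20$. Switching an agent's type and negating his vote replaces $B_i$ by $2-B_i$ and $\Delta_i$ by $20-\Delta_i$, and he still votes for an endpoint he weakly prefers. So it suffices to treat a type $1$ agent, located at $x$, say. If $\sigma_i=1$, then $x \leq 1$ and the first three terms add up to $27-7x$. If $\sigma_i=-1$, then $x \geq 1$ and they add up to $21-x$. Hence $\Delta_i$ is given by the following table:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
 & \sigma_i=1,\ x \in [0,1] & \sigma_i=-1,\ x \in [1,2] \\ \hline
a \in [0,1] & 20+7(a-x)-13|a-x| & 14(2-x)+6a \\
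a \in [1,2] & 1+6x+13(2-a) & 20-(x-1)-13|a-x|
\end{array}
\]
Every entry lies in $[0,20]$; for the two diagonal entries, note that $|a-x| \leq 1$. Summing $\Delta_i \geq 0$ over $i$ and using $\lambda\sum_i \sigma_i \geq 0$, we find that $23$ times the mechanism's expected total benefit is at least $13\sum_i B_i(a)$.
\end{proof}

\section{Future Research}

The proof of Theorem \ref{thm:range} depends on having two reports, $0$ and $2$, that rank all sites in opposite orders. It would be interesting to find a substitute for them on trees and other networks. The characterization of randomized mechanisms, a problem posed in \cite{FS}, also seems to call for a further idea. Inequality \eqref{eq:ends} remains true for the expected location of the facility, but the argument of Step 1 does not carry over, because the benefit of an interior agent is not determined by that expectation.

\end{document}
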